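# The Price of Tuning from Loss Curves in Kernel Regression: A Polynomial Barrier and Its Removal by Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional scaling laws identify the best learning rate schedule once the difficulty of the task is known. We ask what is lost when the schedule must instead be chosen from observed training losses. The setting is one-pass stochastic gradient descent (SGD) on power-law kernel regression with Gaussian features and capacity exponent $\beta$. A *tuner* performs subpolynomially many pilot runs, then a final run on $D$ samples. It may choose every learning rate and batch size from the losses seen so far. Its *price* is the worst-case ratio of its excess risk to that of a stable schedule tuned to the target.

If the pilots are stable and the total budget is $N\in[D,D^2]$ samples, we show that the optimal price is $\min\{(D^2/N)^{1/4},D^{1/\beta}\}$, up to a factor $D^{o(1)}$. We also determine which scaling exponents can be attained simultaneously across task difficulties.

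Unstable pilots change the answer. Pilots that begin with one deliberate loss spike achieve a constant price with $O(D\log^4D)$ samples. The spikes must be polynomially large, and we find the price exponent for pilot learning rates up to $D^\kappa$ for every $\kappa\neq1$.

## 1 Introduction

Scaling laws are valued because they allow an expensive training run to be planned from measurements [2, 3]. Li, Chen, Huang, Wang and Wu [1] extended them to entire loss curves. In power-law kernel regression at infinite width, their **Functional Scaling Law (FSL)** gives the excess risk at intrinsic time $t$ as

$$
\mathcal E_t\eqsim e(t)+\int_0^t\mathcal K(t-z)\,[e(z)+\sigma^2]\,\gamma(z)\,dz. \tag{1}
$$

Here $e$ is the unlearned signal, $\mathcal K(t)\eqsim(1+t)^{-2+1/\beta}$ is the forgetting kernel, and $\gamma$ is the ratio of learning rate to batch size. For a task of difficulty $s$, that is, $e(t)\eqsim(1+t)^{-s}$, they obtain the rate $D^{-\zeta^*(s)}$ from $D$ samples up to logarithms, where

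$$
\zeta^*(s)=\min\Big\{s,\ \frac{s\beta}{1+s\beta}\Big\}.
$$

Later work removed the logarithms [4, 5]. Two questions remain.

- **Unknown difficulty.** One peak learning rate serves all hard tasks ($s<1-1/\beta$), but on easy tasks the best choice depends on $s$ [1]. Can these rates be attained by a procedure that infers the schedule from its training losses?
- **Design of pilot runs.** Schedules are designed in [1, 8] by fitting a law to pilot curves and minimizing it. Which pilots are informative, and is it enough to stay in the stable range where (1) holds?

### 1.1 Our Contribution

We answer both questions for discrete SGD. Suppose the tuner uses $N\ge D$ samples in total, and pilot learning rates at most $\Lambda=D^\kappa$ with $0\le\kappa<1$. Up to a factor $D^{o(1)}$, its best possible price is

$$
\boxed{\ \max\Big\{1,\ \min\Big\{\Big(\frac{D^2}{N}\Big)^{1/4},\ D^{1/\beta},\ \frac{D}{\sqrt N\,\Lambda^{1/\beta}}\Big\}\Big\}.\ } \tag{2}
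$$

For $\kappa>1$ the price is bounded by a constant. Table 1 lists the main cases.

- **A barrier for stable pilots.** With $N\approx D$ and $\beta\le4$, the price is $D^{1/4}$. The lower bound covers every rule for processing the losses, including reduce-on-plateau rules and online refitting of an FSL.
- **The cost of optimal scaling.** With stable pilots, attaining $\zeta^*(s)$ for all $s$ under one-sided source conditions requires $D^{2-o(1)}$ samples. For smaller budgets we describe all attainable profiles of exponents.
- **Instability as a measurement.** The recovery from a loss spike reveals the bias–variance trade-off of the target. This gives the rate $D^{-\zeta^*(s)}$ for all $s$ at once, with no logarithmic factor.

**Table 1.** Optimal price. The first three rows hold up to $D^{o(1)}$.

| How the schedule is chosen | Total samples | Price |
|---|---|---|
| Fixed in advance | $D$ | $D^{\min\{1/2,\,1/\beta\}}$ |
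| From stable pilots | $D^{1+o(1)}$ | $D^{\min\{1/4,\,1/\beta\}}$ |
| From stable pilots | $D^{2+o(1)}$ | $1$ |
| From pilots with one spike each | $O(D\log^4D)$ | $O(1)$ |

### 1.2 Related Work

**Optimal schedules.** Optimal learning rate schedules for power-law models are studied in [4, 6], and optimal batch size schedules in [5]. Wen et al. [7] obtain sharp constants and analyze hyperparameter transfer. These works assume that the exponents are known or that the power laws are exact. The rate barrier in [4] concerns predetermined, horizon-independent profiles. Here the horizon is known, the target is not, and feedback is allowed. Our final run uses the batch size profile of [5].

**Adaptation through residuals.** The closest precedent is the work of Blanchard, Hoffmann and Reiß [9]. They prove that residual-based stopping of truncated SVD adapts over only a limited range of smoothness. For kernel methods, Celisse and Wahl [10] show that the discrepancy principle adapts to slow rates, and that smoothed residuals (see also [11]) reach faster ones.

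The idea that fluctuations of the residual limit adaptation comes from this literature. There, the path of estimators is fixed and only the stopping time is chosen. Our tuner controls the dynamics, so the lower bound must rule out every way of amplifying a weak signal. Conversely, our spikes make SGD itself produce a smoothed residual.

Our selection rule follows Lepski's principle [12], and the two-point trade-off is in the spirit of Brown and Low [13]. The term *price* is borrowed from [15].

**Large steps.** Steps above the stability threshold are known to accelerate gradient descent [16, 17]. Here they only gather information, and the runs that contain them are discarded.

### 1.3 Notation

The symbols $\lesssim,\gtrsim,\eqsim$ and $c,C$ involve constants that depend only on the spectrum and on fixed parameters such as $s$ and $p$. The budget $D$ is taken sufficiently large. We write $x_+=\max\{x,0\}$, and $\mathbf e_m$ is the $m$-th unit vector.

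## 2 Power-Law Kernel Regression

We use the model of [1] at infinite width, which is their optimal choice when data is the constraint.

**Assumption 2.1 (Gaussian data).** The features are $\boldsymbol\phi=\mathbf H^{1/2}\mathbf z$, where $\mathbf H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ and the $z_j$ are independent $\mathcal N(0,1)$ variables. The label is $y=\langle\mathbf a,\mathbf z\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $\mathbf z$ and $\|\mathbf a\|\le1$.

**Assumption 2.2 (Capacity).** The $\lambda_j$ are non-increasing, and $\lambda_j\eqsim j^{-\beta}$ with $\beta>1$.

Both assumptions hold throughout. In the notation of [1], $a_j=\lambda_j^{1/2}\theta_j^*$. The signal-learning function is

$$
e(t)=\sum_j a_j^2\exp(-2\lambda_jt).
$$

We describe difficulty by the one-sided source classes

$$
\Theta_s=\Big\{\mathbf a:\ \sum_{j\ge m}a_j^2\le m^{-s\beta}\ \text{ for all }m\ge1\Big\}.
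$$

Up to a constant multiple, $\Theta_s$ contains the targets $a_j^2\eqsim j^{-1-s\beta}$ of [1]. Summing over dyadic blocks of indices gives $e(t)\lesssim t^{-s}$ on $\Theta_s$.

## 3 One-Pass SGD and Loss-Driven Tuning

For weights $\mathbf v$, let $\mathbf w=\mathbf a-\mathbf H^{1/2}\mathbf v$. Dropping the factor $\frac12$, the excess risk is $\|\mathbf w\|^2$ and the population loss is $L=1+\|\mathbf w\|^2$. An SGD step with learning rate $\eta\ge0$ on $B\ge1$ fresh samples is

$$
\mathbf w^+=\mathbf w-\frac\eta B\,\mathbf H\sum_{i=1}^Br_i\mathbf z_i,\qquad r_i=\langle\mathbf w,\mathbf z_i\rangle+\epsilon_i. \tag{3}
$$

Its training loss is $\|\mathbf r\|^2/B$. A step with $\eta=0$ evaluates the model on fresh data. A *run* is a sequence of steps started at $\mathbf v=\mathbf 0$. Its intrinsic time is $t=\sum_k\eta_k$.

**Definition 3.1 (Tuner).** A tuner with budgets $(D,N,R,\Lambda)$, where $N\ge D$, performs some pilot runs and then a designated final run.

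- It knows $\mathbf H$ and the noise level. It chooses each $(\eta,B)$, and when to end each run, from all earlier training losses and an independent random seed.
- It uses at most $R$ runs and $N$ samples in total. The final run uses at most $D$ samples.
- Pilot learning rates are at most $\Lambda$. Those of the final run may be arbitrarily large.

Its risk $\mathcal E(\mathbf a)$ is $\mathbb E\|\mathbf w\|^2$ at the end of the final run.

A family of tuners indexed by $D$ has **type $(\nu,\kappa)$** if

$$
R\le D^{o(1)},\qquad N\le D^{\nu+o(1)},\qquad\Lambda\le D^{\kappa+o(1)}.
$$

Pilots whose learning rates are bounded by any constant have $\kappa=0$.

**The benchmark.** Fix the stable learning rate $\eta_*=\min\{1,1/(32\operatorname{tr}\mathbf H)\}$, and define

$$
\mathcal E^*(\mathbf a)=\min_{1\le T\le\eta_*D/4}\Big\{e(T)+\frac{T^{1/\beta}}D\Big\}.
$$

This represents the best stable schedule for a known target, in the following sense.

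**Proposition 3.2.** For each $\mathbf a$, some predetermined schedule with learning rate $\eta_*$ and at most $D$ samples has risk $\lesssim\mathcal E^*(\mathbf a)$. Every predetermined schedule with learning rates at most $\eta_*$ and at most $D/8$ samples satisfies $\mathcal E(\mathbf a)+1/D\gtrsim\mathcal E^*(\mathbf a)$.

On $\Theta_s$ we have $\mathcal E^*\lesssim D^{-\zeta^*(s)}$. The **price** of a tuner is

$$
\mathcal P=\sup_{\|\mathbf a\|\le1}\frac{\mathcal E(\mathbf a)}{\mathcal E^*(\mathbf a)}.
$$

**Remark 3.3.** Every sample is used once. A validation set that is reused across checkpoints permits paired comparisons, and hold-out selection is known to adapt in kernel regression [14]. Our lower bounds do not apply to that protocol, or to tuners that inspect gradients.

## 4 The Price of Tuning

### 4.1 An Illustrative Setting: Stable Pilots

**Theorem 4.1 (Stable pilots).** Let $1\le\nu\le2$ and $\pi=\min\{\frac12-\frac\nu4,\frac1\beta\}$. Every family of type $(\nu,0)$ has $\mathcal P\ge D^{\pi-o(1)}$. Some family of this type, with all learning rates at most $\eta_*$, has $\mathcal P\le D^{\pi+o(1)}$.

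The exponent arises as follows. Stable loss curves cannot reveal a component of energy just below $N^{-1/2}$ in mode $m$. The tuner must decide blindly whether to train long enough to learn that mode.

- **If it does**, it incurs variance $m/D$ even on targets whose benchmark is $1/D$. The ratio is $m$.
- **If it does not**, it leaves bias $N^{-1/2}$ on targets whose benchmark is about $m/D$. The ratio is $D/(m\sqrt N)$.

The two ratios agree at $m=(D^2/N)^{1/4}$. The cap $D^{1/\beta}$ is the number of modes that a stable final run can reach.

For $\beta\ge4$ and $\nu=1$, the exponent equals that of a schedule fixed in advance. The lower bound also covers a single run with no pilots and arbitrarily large learning rates.

### 4.2 General Results: Pilots with Loss Spikes

**Theorem 4.2 (Price exponent).** For $\nu\ge1$ and $0\le\kappa<1$, let

$$
\pi(\nu,\kappa)=\Big(\min\Big\{\frac12-\frac\nu4,\ \frac1\beta,\ 1-\frac\nu2-\frac\kappa\beta\Big\}\Big)_+.
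$$

Every family of type $(\nu,\kappa)$ has $\mathcal P\ge D^{\pi(\nu,\kappa)-o(1)}$. Some family of this type has $\mathcal P\le D^{\pi(\nu,\kappa)+o(1)}$.

**Theorem 4.3 (Constant price).** Let $\kappa>1$, and let $p>1/(4(\kappa-1))$ be an integer. There is a tuner with $O(\log^2D)$ runs, $O(D\log^4D)$ samples and $\Lambda=D^\kappa$ such that $\mathcal P\lesssim1$. Each pilot has at most $p$ steps with learning rate above $\eta_*$, and the final run has none.

For $\kappa>5/4$, one spike per pilot suffices. At $\nu=1$, the price exponent vanishes when $\kappa$ exceeds $\min\{1,\beta/2\}$ and is positive below this value. When $\beta>2$, it jumps at $\kappa=1$.

The barrier also affects targets that do not depend on $D$.

**Corollary 4.4 (Fixed targets).** Consider a family of type $(\nu,\kappa)$ with $\kappa<1$ and $\pi(\nu,\kappa)>0$. For all $\mathbf a$ in a dense $G_\delta$ subset of the unit ball,

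$$
\limsup_{D\to\infty}\frac{\log\big(\mathcal E(\mathbf a)/\mathcal E^*(\mathbf a)\big)}{\log D}\ge\pi(\nu,\kappa).
$$

### 4.3 Key Proof Steps and Core Insights

The results rest on two finite-sample statements. We outline them here and prove them in Appendix A.

**Proposition 4.5 (Dichotomy).** There are constants $m_0$ and $c>0$ with the following property. Let $m\ge m_0$, and consider a tuner with $\Lambda\lambda_m\le\frac12$. Suppose that $\mathbf a$ and $\mathbf a'$ differ only in coordinate $m$, and that

$$
|a_m|,\ |a'_m|\le\theta:=\frac1{120\,R\,N^{1/4}}.
$$

Then $\mathcal E(\mathbf a')\ge(a'_m)^2/4$ or $\mathcal E(\mathbf a)\ge c\,m/D$.

The raw data distinguish the two targets once $(a_m-a'_m)^2\gg1/N$. The proposition reaches $N^{-1/2}$, so its proof must use the fact that the $m$-th feature is hidden.

We do this by *reversing the regression*. In a true step, the feature $z$ is drawn first and contributes $\xi=w_mz+\epsilon$ to the residual. In a reversed step, $\xi$ is drawn first as pure noise, and $z=w_m\xi+g$ with $g$ standard Gaussian. The two laws differ by only $w_m^4/2$ in Kullback–Leibler divergence.

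Under reversed steps, the observations do not depend on the target, and $w_m$ is conditionally Gaussian. A supermartingale shows that by the time $w_m$ is large enough to be seen, it consists mostly of noise. This argument needs stability of mode $m$ only. The leading modes may diverge.

For the upper bounds, let $\bar K$ be the smallest power of two with $\bar K\ge D/2$.

**Proposition 4.6 (A tuner).** Fix an integer $p\ge1$. Let $\Lambda\ge\eta_*$, let $N_0\ge D$ be an integer, and let $K_0\le\bar K$ be a power of two. There is a tuner with $O(\log^2D)$ runs, $O(D\log^4D+N_0\log^2D)$ samples and pilot learning rates at most $\Lambda$ such that, for all $\|\mathbf a\|\le1$ and $1\le T\le\eta_*D/4$,

$$
\mathcal E(\mathbf a)\lesssim e(T)+\frac{T^{1/\beta}+K_0^{1/\beta}}D+\mathbf 1\{T>\eta_*K_0\}\,\frac{\log D}{\sqrt{N_0}}\,\min\Big\{1,\frac T\Lambda\Big\}^{2p}. \tag{4}
$$

Each pilot has at most $p$ steps with learning rate above $\eta_*$, and the final run has none.

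To see the mechanism, take one step of size $\Lambda$ on about $D$ samples, followed by $K\ll\Lambda$ stable steps. The excess loss is then roughly

$$
\Big(\frac\Lambda K\Big)^2\Big[\sum_{j:\ \lambda_j\approx1/K}a_j^2+\frac{K^{1/\beta}}D\Big].
$$

The bracket contains the signal learned around time $K$ and the variance incurred by learning it. The prefactor lifts both above the measurement noise.

## 5 Tuning Limits Scaling Efficiency

We now return to the exponents $\zeta^*(s)$. Call a function $\zeta:(0,\infty)\to[0,\infty)$ **attainable with budget $\nu$** if some family of type $(\nu,0)$, whose final learning rates are also at most $D^{o(1)}$, satisfies

$$
\sup_{\mathbf a\in\Theta_s}\mathcal E(\mathbf a)\le D^{-\zeta(s)+o(1)}\qquad\text{for every }s>0.
$$

**Theorem 5.1 (Attainable exponents).** Let $\nu\ge1$. A function $\zeta$ is attainable with budget $\nu$ if and only if there is $\mu\in[0,1/\beta]$ such that, for all $s>0$,

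$$
\zeta(s)\le\zeta_\mu(s):=\min\big\{\zeta^*(s),\ 1-\mu,\ \max\{\nu/2,\ s\beta\mu\}\big\}.
$$

Thus a tuner commits in advance to learning $D^\mu$ modes. Feedback can improve on this commitment only up to the exponent $\nu/2$. The choice $\mu=1/\beta$ is optimal for all hard tasks, in agreement with [1].

**Corollary 5.2 (Cost of optimal scaling).** Let $\nu\ge1$.

1. Let $s_1<s_2$ with $s_2>1-1/\beta$. The exponents $\zeta^*(s_1)$ and $\zeta^*(s_2)$ are attainable together if and only if $\nu\ge2\zeta^*(s_1)$.
2. The whole profile $\zeta^*$ is attainable if and only if $\nu\ge2$.
3. For $\nu=1$ and $\beta\le2+\sqrt2$, the smallest attainable value of $\sup_s(\zeta^*(s)-\zeta(s))$ is $(\sqrt2-1)/2$.

In contrast, the tuner of Theorem 4.3 has risk $O(D^{-\zeta^*(s)})$ on every $\Theta_s$, with a nearly linear budget.

Our lower bounds do not exclude a tuner that succeeds only on two-sided power laws with fixed constants. Such a tuner is necessarily fragile.

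**Corollary 5.3 (One coefficient).** Let $a_j^2\eqsim j^{-1-s\beta}$, with $\|\mathbf a\|<1$ and $s>\max\{1/\beta,1-1/\beta\}$. Suppose a family of type $(1,0)$ has $\mathcal E(\mathbf a)\le D^{-\zeta^*(s)+o(1)}$. For every $\varepsilon>0$ and all large $D$, changing one coefficient of $\mathbf a$ gives a target $\mathbf a'$ with

$$
\mathcal E^*(\mathbf a')\le D^{-\zeta^*(s)+\varepsilon}\qquad\text{and}\qquad\mathcal E(\mathbf a')\ge D^{-1/2-\varepsilon}.
$$

## 6 Concluding Remarks

The FSL rates can be attained without knowing the task difficulty. In our model, doing so from stable training curves takes quadratically more data than the final run, while pilots with large spikes need only a polylogarithmic overhead.

Several cases remain open. Our exponents are matched for subpolynomially many runs, and we do not know whether the factor $R$ in Proposition 4.5 is needed. We have not resolved the transition at $\kappa=1$. The lower bound uses Gaussian features. Finally, recovery from a very large step relies on the quadratic loss, and we make no claim about spikes in neural network training.

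---

## Appendix A. Proofs for Sections 3 and 4

### A.1 Bias and Variance under Feedback

**Lemma A.1.** There are constants $m_0$ and $c>0$ such that the following holds for $m\ge m_0$. Consider a run with at most $D$ samples, in which each $(\eta,B)$ may depend arbitrarily on the past. Let $t$ be its intrinsic time, and let $\psi=\mathbb E\min\{1,2\lambda_mt\}$. At the end of the run,

$$
\mathbb E\|\mathbf w\|^2\ge\max\Big\{a_m^2\big(1-\tfrac32\psi\big)_+^2,\ c\,\psi^2\,\frac mD\Big\}.
$$

*Proof.* Let $I=\{m,\dots,2m\}$ and $X=\|\mathbf w_I\|^2$. Steps with $\eta=0$ leave $\mathbf w$ unchanged, so consider a step with $\eta>0$.

**One step.** Given the past, $\chi=\|\mathbf r\|^2/L$ has law $\chi_B^2$. Put $h=\eta\chi/B$ and $d=\min\{1,h\lambda_m\}$.

Given also $\mathbf r$, the vectors $\mathbf z_{i,I}$ are independent Gaussians with means $r_i\mathbf w_I/L$ and covariance $\mathbf I-\mathbf w_I\mathbf w_I^\top/L$. By (3), $\mathbf w_I^+$ is then Gaussian with mean $(\mathbf I-h\mathbf H_I)\mathbf w_I$ and covariance

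$$
\boldsymbol\Sigma=\frac{h^2L}\chi\,\mathbf H_I\big(\mathbf I-\mathbf w_I\mathbf w_I^\top/L\big)\mathbf H_I.
$$

The mean has squared norm at least $(1-d)^2X$. For $m\ge m_0$,

$$
\operatorname{tr}\boldsymbol\Sigma-4\|\boldsymbol\Sigma\|\ge\frac{h^2L}\chi\Big(\sum_{j\in I}\lambda_j^2-5\lambda_m^2\Big)\ge\frac{c\,m\,d^2}\chi.
$$

Lemma C.1 therefore gives

$$
\mathbb E\big[1/X^+\mid\text{past},\mathbf r\big]\le\frac1{(1-d)^2X+c\,m\,d^2/\chi}. \tag{5}
$$

**Two potentials.** Set $q=0$ initially and $q^+=(1-d)q+d$. Then $q$ is non-decreasing and lies in $[0,1]$. We use the convention $0/0=0$. By (5), and by Cauchy–Schwarz for the second inequality,

$$
\mathbb E\Big[\frac{(1-q^+)^2}{X^+}\,\Big|\,\text{past},\mathbf r\Big]\le\frac{(1-q)^2}X,\qquad
\mathbb E\Big[\frac{(q^+)^2}{X^+}\,\Big|\,\text{past},\mathbf r\Big]\le\frac{q^2}X+\frac\chi{cm}.
$$

From now on, $q$ and $X$ denote terminal values. Since $\mathbb E[\chi\mid\text{past}]=B$, we obtain $\mathbb E[q^2/X]\le D/(cm)$. If $a_m\neq0$, we also obtain $\mathbb E[(1-q)^2/X]\le a_m^{-2}$. Another application of Cauchy–Schwarz yields

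$$
\mathbb EX\ge a_m^2(1-\mathbb Eq)^2,\qquad\mathbb EX\ge\frac{cm}D(\mathbb Eq)^2.
$$

**Comparison with $\psi$.** It remains to show that $\psi/10\le\mathbb Eq\le3\psi/2$.

Let $\mathcal A$ be the set of steps $k$ with $2\lambda_m\sum_{l\le k}\eta_l<1$. Membership in $\mathcal A$ is determined before the step is taken. We have

$$
q\le\mathbf 1\{2\lambda_mt\ge1\}+\sum_{k\in\mathcal A}\lambda_mh_k.
$$

As $\mathbb E[h_k\mid\text{past}]=\eta_k$, this gives $\mathbb Eq\le\psi+\psi/2$.

For the other direction, the inequalities $\min\{1,x\}\ge x-x^2/4$ and $\mathbb E(\chi/B)^2\le3$ give $\mathbb E\min\{1,\chi/B\}\ge\frac14$. Hence $\mathbb E[d_k\mid\text{past}]\ge\frac14\min\{1,\lambda_m\eta_k\}$. Since $q=\sum_k(1-q_k)d_k$,

$$
\mathbb Eq\ge\tfrac14\,\mathbb E\big[(1-q)\min\{1,\lambda_mt\}\big]\ge\tfrac14\big(\psi/2-\mathbb Eq\big).
$$

Thus $\mathbb Eq\ge\psi/10$. ∎

### A.2 Indistinguishable Loss Curves

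**Lemma A.2.** Consider a procedure with at most $R$ runs and $N$ samples, whose decisions depend on a random seed and on past residuals. Suppose all its steps satisfy $0\le\eta\lambda_m\le\frac12$. For $\mathbf a,\mathbf a'$ as in Proposition 4.5, the two joint laws of the seed and the residuals are within total variation distance $1/6$.

*Proof.* Write $\lambda=\lambda_m$ and $\omega=w_m$. Let $\mathbf u\in\mathbb R^B$ collect the $m$-th coordinates of the $\mathbf z_i$ in a batch, and put $\boldsymbol\xi=\omega\mathbf u+\boldsymbol\epsilon$. Then

$$
r_i=\langle\mathbf w_{-m},\mathbf z_{i,-m}\rangle+\xi_i,\qquad\omega^+=\omega-\frac{\eta\lambda}B\langle\mathbf u,\mathbf r\rangle.
$$

Let the *record* consist of the seed, all $\mathbf z_{i,-m}$ and all $\boldsymbol\xi$. By induction, $\mathbf w_{-m}$, the residuals and the decisions are functions of the record. These functions are the same for both targets, so it suffices to compare the laws of the record.

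**Step 1: reversed steps.** In a reversed step, draw independent $\boldsymbol\xi,\mathbf g\sim\mathcal N(0,\mathbf I_B)$ and set $\mathbf u=\omega\boldsymbol\xi+\mathbf g$. The covariances of $(u_i,\xi_i)$ in true and reversed steps are

$$
\begin{pmatrix}1&\omega\\\omega&1+\omega^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+\omega^2&\omega\\\omega&1\end{pmatrix}.
$$

Both have determinant one, and the inverse of either times the other has trace $2+\omega^4$. The Kullback–Leibler divergence for a batch is therefore $B\omega^4/2$.

Define the following functions of the record:

$$
A=1-\frac{\eta\lambda}B\langle\boldsymbol\xi,\mathbf r\rangle,\qquad\tau^2=\frac{\eta^2\lambda^2\|\mathbf r\|^2}{B^2}.
$$

At the start of each run set $\Pi=1$ and $V=0$. Update them by $\Pi^+=A\Pi$ and $V^+=A^2V+\tau^2$, and put $S=\theta^2\Pi^2$.

In a reversed step, $\omega^+=A\omega-(\eta\lambda/B)\langle\mathbf g,\mathbf r\rangle$. The new part of the record is generated without using $\omega$ or $\mathbf g$. Consequently, as long as a run has used only reversed steps,

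$$
\omega\mid\text{record}\ \sim\ \mathcal N(\Pi a_m,V), \tag{6}
$$

with $a'_m$ in place of $a_m$ for the second target.

**Step 2: a hybrid process.** Let $\rho=N^{-1/4}/5$, so that $\theta\le\rho\le1$. In the hybrid process, each run uses reversed steps until $S+V>\rho^2$ for the first time. We call this time the *switch*. The rest of the run uses true steps.

Before each reversed step, (6) gives $\mathbb E[\omega^4\mid\text{record}]\le3\rho^4$. By the chain rule, the divergence of the hybrid process from the true process is at most $\frac32N\rho^4$. By Pinsker's inequality, their total variation distance is at most $\sqrt N\rho^2=1/25$. This holds for each target.

**Step 3: a supermartingale.** We claim that $\Phi=S/(\rho^2+V)$ is a supermartingale under reversed steps. With $Q=A^2/(1+\tau^2/\rho^2)$,

$$
\Phi^+=\frac{QS}{\rho^2+QV}.
$$

This is concave and non-decreasing in $Q$, and equals $\Phi$ at $Q=1$. By Jensen's inequality, it suffices to show that $\mathbb EQ\le1$, conditionally on the past record.

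Put $\ell=1+\|\mathbf w_{-m}\|^2$. In a reversed step, $\mathbf r\sim\mathcal N(0,\ell\mathbf I)$ and

$$
\boldsymbol\xi\mid\mathbf r\ \sim\ \mathcal N\big(\mathbf r/\ell,\,(1-1/\ell)\mathbf I\big).
$$

Let $x=\eta\lambda\|\mathbf r\|^2/(B\ell)$. Then $\mathbb E[A^2\mid\mathbf r]\le(1-x)^2+\tau^2$. Moreover $\tau^2/\rho^2=bx$, where $b=\eta\lambda\ell/(B\rho^2)\ge0$ is determined by the past. Since $\rho\le1$,

$$
\mathbb E[Q\mid\mathbf r]-1\le\frac{x(x-2)}{1+bx}\le\frac{x(x-2)}{1+2b}.
$$

The last inequality is checked separately for $x\le2$ and $x>2$. Finally, $x$ has the law of $\eta\lambda\chi_B^2/B$, so

$$
\mathbb E[x(x-2)]\le3\eta^2\lambda^2-2\eta\lambda\le0.
$$

This proves the claim.

**Step 4: coupling the two hybrids.** During reversed steps, generate the same record for both targets. Sample $\omega$ only at the switch, from a maximal coupling of the two laws in (6). The later record depends on the hidden variables only through this value. If the two values agree, use common randomness for the rest of the run.

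The two means differ by at most $2\sqrt S$. By Pinsker's inequality, the coupling fails with conditional probability at most $\min\{1,\sqrt{S/V}\}$.

At the switch, $\rho^2+V<S+2V\le3\max\{S,V\}$, so this probability is at most $\sqrt{3\Phi}$. Each run starts with $\Phi=\theta^2/\rho^2$. By Step 3 and Jensen's inequality, each run contributes failure probability at most $\sqrt3\,\theta/\rho$.

The total variation distance between the true laws is thus at most

$$
\frac2{25}+\frac{\sqrt3R\theta}\rho=\frac2{25}+\frac{\sqrt3}{24}<\frac16.\qquad∎
$$

**Proof of Proposition 4.5.** Stop the final run just before the first step that would make $2\lambda_mt\ge1$. All executed steps then satisfy $\eta\lambda_m\le\frac12$. The statistic $\min\{1,2\lambda_mt\}$ of the original final run is a function of the seed and the stopped observations. By Lemma A.2, its expectations $\psi$ and $\psi'$ under $\mathbf a$ and $\mathbf a'$ differ by at most $1/6$.

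Now apply Lemma A.1 to the original final run. If $\psi'\le1/3$, then $\mathcal E(\mathbf a')\ge(a'_m)^2/4$. Otherwise $\psi\ge1/6$, and $\mathcal E(\mathbf a)\gtrsim m/D$. ∎

### A.3 Predetermined Schedules

For one sample, $\mathbb E[rz_j]=w_j$ and $\operatorname{Var}(rz_j)=L+w_j^2\le2L$. For a predetermined schedule and a fixed $\mathbf w_0$, it follows that $\mathbb E\mathbf w_k=\prod_{l<k}(\mathbf I-\eta_l\mathbf H)\,\mathbf w_0$. Orthogonality of martingale increments gives the standard discrete counterpart of (1):

$$
\mathbb E\|\mathbf w_k-\mathbb E\mathbf w_k\|^2\le\sum_{l<k}\frac{2\eta_l^2\,\mathbb EL_l}{B_l}\sum_j\lambda_j^2\prod_{l<i<k}(1-\eta_i\lambda_j)^2. \tag{7}
$$

For $i\ge1$, let $\mathcal K_i=\sum_j\lambda_j^2(1-\eta_*\lambda_j)^{2(i-1)}$. Splitting the sum at $j=i^{1/\beta}$ gives the first bound below, and summing a geometric series gives the second:

$$
\mathcal K_i\lesssim i^{-2+1/\beta},\qquad\eta_*^2\sum_i\mathcal K_i\le\eta_*\operatorname{tr}\mathbf H\le\tfrac1{32}. \tag{8}
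$$

**Lemma A.3 (Final run).** For each integer $1\le J\le D/2$, there is a predetermined run with learning rate $\eta_*$, at most $D$ samples, and risk at most $e(\eta_*J)+CJ^{1/\beta}/D$.

*Proof.* Use $J$ steps. As in [5], give the $i$-th step from the end the batch size

$$
\Big\lceil\frac D{4\beta J}\Big(\frac Ji\Big)^{1-1/(2\beta)}\Big\rceil.
$$

These sum to at most $J+D/2\le D$. The squared norm of the final mean is at most $e(\eta_*J)$. By (7), (8) and induction, $\mathbb EL_k\le4$ for all $k$. The final variance is therefore at most a constant times

$$
\frac{J^{1/(2\beta)}}D\sum_{i\le J}i^{-1+1/(2\beta)}\lesssim\frac{J^{1/\beta}}D.\qquad∎
$$

**Proof of Proposition 3.2.** For the first claim, apply Lemma A.3 with $J=\lceil T/\eta_*\rceil$, where $T$ attains the benchmark.

For the second, the intrinsic time satisfies $t\le\eta_*D/8$. Since $1-x\ge\exp(-2x)$ on $[0,\frac12]$, the risk is at least $e(2t)$. If $2t\ge1$, Lemma A.1 with $m=\max\{m_0,\lceil t^{1/\beta}\rceil\}$ shows that it is also $\gtrsim t^{1/\beta}/D$. Take $T=\max\{1,2t\}$ in the benchmark. ∎

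### A.4 Spike Pilots and the Tuner

Let $n=\lceil D\log D\rceil$. For a power of two $K\le\bar K$, put

$$
\Lambda_K=\Lambda\,\mathbf 1\{\Lambda\ge2K\},\qquad G_K=\max\{1,\Lambda_K/K\}.
$$

Note that $G_K^{-1}\le\min\{1,2K/\Lambda\}$. A **cycle** of length $K$ consists of the following steps.

- Step $0$ has learning rate $\Lambda_K$ and batch size $n$.
- Step $k$, for $1\le k\le K$, has learning rate $\eta_*$ and batch size $\lceil n/\min\{k,K+1-k\}\rceil$.

A cycle uses $O(D\log^2D)$ samples. It multiplies the mean by $G_K\varphi_K(\mathbf H)$, where

$$
\varphi_K(\lambda)=G_K^{-1}(1-\Lambda_K\lambda)(1-\eta_*\lambda)^K.
$$

We always have $|1-\Lambda_K\lambda|/G_K\le1+K\lambda$, and this ratio is at least $\frac12$ when $\lambda\ge1/K$. Hence, on the spectrum,

$$
|\varphi_K(\lambda)|\lesssim\exp(-\eta_*K\lambda/2),\qquad|\varphi_K(\lambda)|\ge\tfrac12\exp(-2\eta_*K\lambda)\ \text{ if }\lambda\ge1/K. \tag{9}
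$$

**Lemma A.4 (Recovery from a spike).** From any fixed state $\mathbf w_0$, with $L_0=1+\|\mathbf w_0\|^2$, the output of a cycle satisfies

$$
\mathbb E\big\|\mathbf w_{K+1}-G_K\varphi_K(\mathbf H)\mathbf w_0\big\|^2\lesssim L_0\,G_K^2\,\frac{K^{1/\beta}}D.
$$

*Proof.* Let $g_k=1+\Lambda_K^2/k^2$. We first prove by induction that $\mathbb EL_k\le C_1L_0g_k$ for $1\le k\le K+1$, with a suitable constant $C_1$.

Since $\lambda(1-\eta_*\lambda)^{k-1}\lesssim1/k$, we have $1+\|\mathbb E\mathbf w_k\|^2\lesssim L_0g_k$. Split the sum in (7) into three parts.

- The step $l=0$ contributes $2\Lambda_K^2L_0\mathcal K_k/n\lesssim L_0g_kk^{1/\beta}/D$.
- For $1\le l\le k/2$, use $1/B_l\le l/n$, $\mathcal K_{k-l}\lesssim k^{-2+1/\beta}$ and $\sum_{l\le k}lg_l\le k^2g_k(1+\log k)$. These steps contribute at most $CC_1L_0g_kk^{1/\beta}/D$.
- For $k/2<l<k$, use $g_l\le4g_k$, $B_l\ge1$ and (8). These steps contribute at most $C_1L_0g_k/4$.

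Since $k\le D+1$ and $\beta>1$, the ratio $k^{1/\beta}/D$ tends to zero uniformly in $k$. The induction closes for $C_1$ and $D$ large.

At $k=K+1$, bound the third part again, now using $1/B_l\le(K+1-l)/n$. It is at most a constant times

$$
\frac{L_0g_{K+1}}n\sum_{i\le K}i\,\mathcal K_i\lesssim L_0g_{K+1}\frac{K^{1/\beta}}D.
$$

Add the three parts and use $g_{K+1}\le2G_K^2$. ∎

**Proof of Proposition 4.6.**

**Step 1: measurement.** A pilot at scale $K$ performs $p$ cycles of length $K$. It ends with a step of learning rate zero and batch size $N_0$, whose training loss we call $\widehat L$.

Let $\mathbf x_i$ be the state after $i$ cycles, divided by $G_K^i$. By Lemma A.4, given $\mathbf x_i$, the vector $\mathbf x_{i+1}$ has mean $\varphi_K(\mathbf H)\mathbf x_i$ and total variance $\lesssim(1+\|\mathbf x_i\|^2)K^{1/\beta}/D$. Since $\|\varphi_K(\mathbf H)\|\lesssim1$ and $p$ is fixed, induction gives

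$$
\mathbb E\|\mathbf x_p-\varphi_K(\mathbf H)^p\mathbf a\|^2\lesssim K^{1/\beta}/D.
$$

With $W\sim\chi^2_{N_0}/N_0$,

$$
G_K^{-2p}(\widehat L-1)=W\|\mathbf x_p\|^2+(W-1)G_K^{-2p}.
$$

Define

$$
F_K=\sum_ja_j^2\varphi_K(\lambda_j)^{2p},\qquad\delta_K=C_0\Big(\frac{K^{1/\beta}}D+\frac{G_K^{-2p}}{\sqrt{N_0}}\Big),
$$

where $C_0\ge1$ is a large constant. By Chebyshev's inequality, $|W-1|\le5/\sqrt{N_0}\le\frac12$ with probability at least $0.9$. Together with Markov's inequality for $\mathbf x_p$, this shows that $G_K^{-2p}(\widehat L-1)$ lies in $[F_K/4-\delta_K,\ 3F_K+\delta_K]$ with probability at least $0.8$.

Let $Y_K$ be the median of this statistic over $\lceil C\log D\rceil$ independent pilots. By Hoeffding's inequality and a union bound, with probability at least $1-1/D$,

$$
F_K/4-\delta_K\le Y_K\le3F_K+\delta_K\qquad\text{for all powers of two }K\le\bar K. \tag{10}
$$

The numbers of runs and samples are as claimed.

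**Step 2: selection.** Set

$$
\widehat K=\max\big(\{K_0\}\cup\{K:Y_K>2\delta_K\}\big),\qquad J=\min\{4p\widehat K,\lfloor D/2\rfloor\}.
$$

The final run is that of Lemma A.3 with $J$ steps. Its conditional risk is always $O(1)$, so failure of (10) contributes $O(1/D)$. We now assume (10).

Fix $T$, and let $K^*$ be the smallest power of two with $\eta_*K^*/2\ge T$. Then $K^*\eqsim T$ and $K^*\le\bar K$.

**Step 3: variance.** If $\widehat K\le\max\{K_0,K^*\}$, then $J^{1/\beta}\lesssim K_0^{1/\beta}+T^{1/\beta}$. Otherwise $Y_{\widehat K}>2\delta_{\widehat K}$, and (9) and (10) give

$$
J^{1/\beta}/D\lesssim\delta_{\widehat K}\le3F_{\widehat K}\lesssim e(\eta_*\widehat K/2)\le e(T).
$$

**Step 4: bias.** If $\eta_*J\ge T$, then $e(\eta_*J)\le e(T)$. Otherwise $J=4p\widehat K$, $\widehat K<K^*$ and $T>\eta_*K_0$. In this case, split

$$
e(\eta_*J)=\sum_ja_j^2\exp(-8p\eta_*\widehat K\lambda_j)
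$$

according to the size of $\lambda_j$.

- Terms with $\lambda_j\ge1/(2\widehat K)$ contribute at most $4^pF_{2\widehat K}$, by (9).
- For each power of two $K\in(2\widehat K,K^*]$, terms with $1/K\le\lambda_j<2/K$ contribute $O(F_K)$, again by (9).
- Terms with $\lambda_j<1/K^*$ have $\lambda_jT\le\frac12$ and contribute at most $3e(T)$.

For $K>\widehat K$ we have $Y_K\le2\delta_K$, so $F_K\le12\delta_K$ by (10). Summing over powers of two,

$$
e(\eta_*J)\lesssim e(T)+\sum_{K\le K^*}\delta_K\lesssim e(T)+\frac{T^{1/\beta}}D+\frac{\log D}{\sqrt{N_0}}\min\Big\{1,\frac T\Lambda\Big\}^{2p}.
$$

Steps 3 and 4, combined with Lemma A.3, prove (4). ∎

### A.5 Proofs of the Main Results

**Lower bounds in Theorems 4.1 and 4.2.** Fix $\mu\in(\kappa/\beta,1/\beta)$ and a finitely supported $\mathbf a$ with $\|\mathbf a\|<1$, for example $\mathbf a=\mathbf 0$. Let $m=\lceil D^\mu\rceil$ and $\mathbf a'=\mathbf a+\theta\mathbf e_m$, with $\theta$ as in Proposition 4.5. For large $D$ we have $\Lambda\lambda_m\le\frac12$, $\|\mathbf a'\|\le1$ and $\theta^2\ge D^{-\nu/2-o(1)}$.

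Taking $T=\log^2D$ and $T=\lambda_m^{-1}\log D$, respectively, gives

$$
\mathcal E^*(\mathbf a)\le D^{-1+o(1)},\qquad\mathcal E^*(\mathbf a')\le D^{\mu-1+o(1)}.
$$

By Proposition 4.5, one of $\mathbf a$ and $\mathbf a'$ satisfies

$$
\mathcal E/\mathcal E^*\ge D^{\min\{\mu,\ 1-\nu/2-\mu\}-o(1)}. \tag{11}
$$

The supremum of this exponent over $\mu\in(\kappa/\beta,1/\beta)$ is $\min\{\frac12-\frac\nu4,\frac1\beta,1-\frac\nu2-\frac\kappa\beta\}$.

For the target $\mathbf e_{m_0}$, Lemma A.1 gives $\mathcal E\gtrsim1/D$, while $\mathcal E^*\le D^{-1+o(1)}$. So $\mathcal P\ge D^{-o(1)}$ in every case. ∎

**Upper bounds in Theorems 4.1 and 4.2.** Take $p=1$ and $N_0=\lceil D^\nu\rceil$. Apply (4) at the time $T$ that attains the benchmark, and use $\mathcal E^*\ge T^{1/\beta}/D\ge1/D$. There are three choices of the remaining parameters.

1. If $0\le\frac12-\frac\nu4\le\frac1\beta$, take $\Lambda=\eta_*$ and $K_0^{1/\beta}\eqsim D^{1/2-\nu/4}$. Then
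$$
\mathcal P\lesssim K_0^{1/\beta}+\frac{D^{1-\nu/2}\log D}{K_0^{1/\beta}}\lesssim D^{1/2-\nu/4}\log D.
$$
2. Take $\Lambda=\eta_*$ and $K_0=\bar K$. The indicator in (4) vanishes, so $\mathcal P\lesssim D^{1/\beta}$.
3. Take $\Lambda=D^\kappa$ and $K_0=1$. Since $T^{-1/\beta}\min\{1,T/\Lambda\}^2\le\Lambda^{-1/\beta}$,
$$
\mathcal P\lesssim1+D^{1-\nu/2-\kappa/\beta}\log D.
$$

The best of these choices attains $\pi(\nu,\kappa)$. The first two suffice for Theorem 4.1. ∎

**Proof of Theorem 4.3.** Take $K_0=1$, $N_0=D$ and $\Lambda=D^\kappa$. The last term of (4) is at most $D^{-1/2-2p(\kappa-1)}\log D=O(1/D)$. ∎

**Proof of Corollary 4.4.** Write $\pi=\pi(\nu,\kappa)$. For large integers $l$, let $U_l$ be the set of targets in the unit ball for which $\mathcal E>D^{\pi-1/l}\mathcal E^*$ holds for some $D\ge l$.

For fixed $D$, the benchmark is continuous in $\mathbf a$. The output $\mathbf v$ is a function of the seed and $N$ samples, whose law is continuous in $\mathbf a$ in total variation. Hence $\mathbb E\min\{M,\|\mathbf a-\mathbf H^{1/2}\mathbf v\|^2\}$ is continuous for each $M$, and $\mathcal E$ is lower semicontinuous. So $U_l$ is open.

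Finitely supported targets of norm less than one are dense, and $\theta\to0$. By (11), $U_l$ is therefore dense. Baire's theorem applied to $\bigcap_lU_l$ gives the claim. ∎

**The first row of Table 1.** For a schedule fixed in advance, $\psi$ does not depend on the target. Apply Lemma A.1 to $\mathbf 0$ and $\mathbf e_m$, with $m=\lceil D^\mu\rceil$ and $0<\mu<1/\beta$. This gives $\mathcal P\ge D^{\min\{\mu,1-\mu\}-o(1)}$.

For the upper bound, use Lemma A.3 with $J=\lfloor\min\{D^{\beta/2},D/2\}\rfloor$. If the benchmark time is at most $\eta_*J$, the ratio is $O(J^{1/\beta})$. Otherwise $J\eqsim D^{\beta/2}$ and $\mathcal E^*\gtrsim D^{-1/2}$, while the risk is $O(1)$. The ratio is again $O(J^{1/\beta})$. ∎

## Appendix B. Proofs for Section 5

**Proof of Theorem 5.1.**

*Sufficiency.* Use Proposition 4.6 with $p=1$, $\Lambda=\eta_*$, $N_0=\lceil D^\nu\rceil$ and $K_0\eqsim D^{\beta\mu}$. Recall that $e(T)\lesssim T^{-s}$ on $\Theta_s$.

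Choosing $T$ to minimize $T^{-s}+T^{1/\beta}/D$ over the allowed range gives the exponent $\min\{\zeta^*(s),1-\mu,\nu/2\}$. If $\mu>0$, choosing $T=\eta_*\min\{K_0,D/4\}$ gives $\min\{s\beta\mu,1-\mu\}$. The better of the two is at least $\zeta_\mu(s)$.

*Necessity.* The target $m^{-s\beta/2}\mathbf e_m$ lies in $\Theta_s$. By Lemma A.1, its risk is $\gtrsim\min\{m^{-s\beta},m/D\}$. Optimizing over $m$ gives $\zeta(s)\le s\beta/(1+s\beta)$.

The final run has $t\le D^{1+o(1)}$. For $m=\lceil D^{(1+\varepsilon)/\beta}\rceil$ we therefore have $\psi\to0$, and the same lemma gives $\zeta(s)\le s(1+\varepsilon)$. Thus $\zeta\le\zeta^*$.

Define

$$
\mu=\sup\Big\{\frac{\zeta(s)}{s\beta}:\ \zeta(s)>\frac\nu2\Big\},
$$

with $\mu=0$ if the set is empty. Then $\mu\le1/\beta$, and $\zeta(s)\le\max\{\nu/2,s\beta\mu\}$ for all $s$.

It remains to prove $\zeta\le1-\mu$, which is clear if $\mu=0$. Take any $s$ and $\mu'$ with $\nu/2<s\beta\mu'<\zeta(s)$. Let $m=\lceil D^{\mu'}\rceil$ and $\mathbf a'=m^{-s\beta/2}\mathbf e_m$. For large $D$, Proposition 4.5 applies to $\mathbf 0$ and $\mathbf a'$, and $\mathcal E(\mathbf a')<(a'_m)^2/4$. Hence $\mathcal E(\mathbf 0)\gtrsim D^{\mu'-1}$.

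Since $\mathbf 0$ belongs to every source class, $\zeta(s')\le1-\mu'$ for all $s'$. Take the supremum over $s$ and $\mu'$. ∎

**Proof of Corollary 5.2.**

(1) Optimality at $s_2$ requires $\mu\le1/(1+s_2\beta)$. If $\zeta^*(s_1)>\nu/2$, optimality at $s_1$ requires $\mu\ge\min\{1/\beta,1/(1+s_1\beta)\}$, which is strictly larger. If $\zeta^*(s_1)\le\nu/2$, the choice $\mu=1/(1+s_2\beta)$ serves both.

(2) Necessity follows from (1), because $\zeta^*(s)\to1$ as $s\to\infty$. For sufficiency take $\mu=0$.

(3) Put $\alpha=s\beta$ and $\mu_0=(\sqrt2-1)/2$. Letting $s\to\infty$ shows that the gap is at least $\mu$. If $\mu\le\mu_0$, take $\alpha=1+\sqrt2$. There $\zeta^*=1/\sqrt2$ and $\zeta_\mu\le1/2$, so the gap is at least $\mu_0$.

For $\mu=\mu_0\le1/\beta$, we have $\zeta^*-(1-\mu_0)\le\mu_0$. The function

$$
\alpha\mapsto\frac{\alpha}{1+\alpha}-\max\Big\{\frac12,\ \alpha\mu_0\Big\}
$$

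increases up to $\alpha=1+\sqrt2$ and decreases afterwards, so its maximum is $\mu_0$. The gap is therefore exactly $\mu_0$. ∎

**Proof of Corollary 5.3.** We may assume that $\varepsilon$ is small enough that $\mu=1/(1+s\beta)+\varepsilon/2<1/\beta$. Let $m=\lceil D^\mu\rceil$, and obtain $\mathbf a'$ by replacing $a_m$ with $\theta$. For large $D$, we have $|a_m|\le\theta$ and $\|\mathbf a'\|\le1$.

By hypothesis $\mathcal E(\mathbf a)=o(m/D)$. Proposition 4.5 then gives $\mathcal E(\mathbf a')\ge\theta^2/4\ge D^{-1/2-o(1)}$. The choice $T=\lambda_m^{-1}\log D$ gives $\mathcal E^*(\mathbf a')\lesssim m\log D/D$, which is at most $D^{-\zeta^*(s)+\varepsilon}$ for large $D$. ∎

## Appendix C. Auxiliary Lemma

The isotropic case of the following bound is a classical inverse-moment estimate for the noncentral chi-square law, familiar from the analysis of James–Stein estimators.

**Lemma C.1.** If $\mathbf Y\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ and $\operatorname{tr}\boldsymbol\Sigma>4\|\boldsymbol\Sigma\|$, then

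$$
\mathbb E\|\mathbf Y\|^{-2}\le\frac1{\|\boldsymbol\mu\|^2+\operatorname{tr}\boldsymbol\Sigma-4\|\boldsymbol\Sigma\|}.
$$

*Proof.* Rotate and rescale so that $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i)$ with $\max_i\sigma_i=1$. Let $d=\operatorname{tr}\boldsymbol\Sigma$, and let $P$ be Poisson with mean $\|\boldsymbol\mu\|^2/2$. For $x\ge0$ we have $1+2x\sigma_i\ge(1+2x)^{\sigma_i}$, so

$$
\begin{aligned}
\mathbb E\exp(-x\|\mathbf Y\|^2)&=\prod_i(1+2x\sigma_i)^{-1/2}\exp\Big(-\frac{x\mu_i^2}{1+2x\sigma_i}\Big)\\
&\le(1+2x)^{-d/2}\exp\Big(-\frac{x\|\boldsymbol\mu\|^2}{1+2x}\Big)=\mathbb E(1+2x)^{-d/2-P}.
\end{aligned}
$$

Integrating over $x$ gives $\mathbb E\|\mathbf Y\|^{-2}\le M:=\mathbb E(d-2+2P)^{-1}$.

The Poisson identity $\mathbb E[Pf(P)]=\mathbb EP\cdot\mathbb Ef(P+1)$ gives the first relation below, and the second is immediate:

$$
\|\boldsymbol\mu\|^2M=\mathbb E\frac{2P}{d-4+2P},\qquad(d-4)M\le\mathbb E\frac{d-4}{d-4+2P}.
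$$

Adding them yields $(\|\boldsymbol\mu\|^2+d-4)M\le1$. ∎
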